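# Entropic smoothing for adaptive minimax estimation of covariate-averaged parameters in tree models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study parameters of the form $\Psi(P)=E_Pf(\theta_P(W))$, where $\theta_P(W)$ is the conditional law of a finitely valued variable given $d$ covariates, and $f$ is any bounded Borel function. Examples are the counterfactual mean without a positivity bound, the value of the optimal treatment rule, and the share of the population with a positive conditional treatment effect. Such parameters need not be pathwise differentiable. A common remedy is to apply a one-step estimator to a smoothed parameter. We ask which smoothing to use, how to choose its level, and whether another method could do better.

For every $f$ we construct a family of pathwise differentiable approximations, and a selector of its index that does not require knowing the accuracy of the initial estimator of $\theta_P$. For atomless covariate distributions, the mean absolute error is at most a constant times the sum of two moduli of $\Psi$ at $P$: a first-order one at scale $1/n$, and a second-order one at the Kullback–Leibler risk of the initial estimator.

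When $\theta_P$ is a decision tree with an unknown number $s$ of leaves, this gives adaptive minimax optimality among all estimators. If $d$ is at least a positive power of $n$, optimality holds up to a constant, for every $f$. In any dimension it holds up to a factor $s^\eta\log^2(nd)$, for every $\eta>0$ and every non-polynomial $f$. Under conditions on the covariate distribution, both statements also hold locally at each tree.

## 1 Introduction

### 1.1 Statistical formulation and estimation problem

The data are $n$ independent copies of $O=(W,Z)\sim P$. The covariate vector $W$ lies in $\mathbb R^d$ and has law $P_W$. The variable $Z$ takes $k\ge2$ values. Let $\mathcal S$ be the simplex of distributions on these values, and let $\theta_P(w)\in\mathcal S$ be the law of $Z$ given $W=w$. For a Borel function $f:\mathcal S\to[0,1]$, the target is

$$\Psi(P)\equiv E_Pf(\theta_P(W)).\tag{1}$$

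We do not assume that $f$ is continuous.

In our examples $Z=(A,Y)$ consists of a binary treatment and a binary outcome. For $p\in\mathcal S$, write $g(p)=p(A=1)$, $\bar Q_a(p)=p(Y=1\mid A=a)$ and $\tau=\bar Q_1-\bar Q_0$. Undefined conditional probabilities are set to zero. The treatment mechanism is unknown.

**Example 1: counterfactual mean.** Take $f=\bar Q_1$. The efficiency bound can be infinite when $g$ is often close to zero.

**Example 2: optimal value.** Take $f=\max(\bar Q_0,\bar Q_1)$, which has a kink at $\tau=0$.

**Example 3: share with a positive conditional effect.** Take $f=1\{\tau>0\}$, which has a jump at $\tau=0$.

### 1.2 Pathwise differentiability and two moduli

For $p,q\in\mathcal S$, let $h^2(q,p)=\sum_z(\sqrt{q_z}-\sqrt{p_z})^2$. This is convex in $q$, and $h^2(q,p)\le\min\{2,KL(q\|p)\}$. We write $H^2$ for the same quantity between laws of $O$.

For a smooth parameter, the error of a one-step estimator consists of a term of order $n^{-1/2}$, governed by the first derivative, and a remainder governed by the second. We replace both derivatives by finite differences. Let

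$$\mathcal U(P,t)\equiv\{u:\ |u|\le1,\ Pu=0,\ Pu^2\le t\},\qquad dP_u\equiv(1+u)\,dP,$$

and define

$$\omega_1(P,t)\equiv\sup_{u\in\mathcal U(P,t)}|\Psi(P_u)-\Psi(P)|,\tag{2}$$

$$\omega_2(P,t)\equiv\sup_{P',P''}\Big|\tfrac12\Psi(P')+\tfrac12\Psi(P'')-\Psi\big(\tfrac12P'+\tfrac12P''\big)\Big|.\tag{3}$$

In (3), $P'$ and $P''$ have covariate law $P_W$ and satisfy $H^2(P',P)+H^2(P'',P)\le t$.

### 1.3 Smoothed target parameters

Bibaut and van der Laan (2017) proposed a general scheme for non-regular parameters. They take a family of pathwise differentiable approximations, select its index from the data, and report a one-step estimator. Their analysis assumes that bias and variance follow power laws and that the second-order remainder is negligible. The family is supplied by the analyst, and optimality is measured within that family. The case of an unknown treatment mechanism, where the remainder matters, is left for future work.

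We derive the family from the parameter itself. A *splitting* of $p\in\mathcal S$ is a finite representation $p=\sum_it_iq_i$ with $q_i\in\mathcal S$ and positive weights summing to one. It describes latent subgroups within a covariate stratum. Its *information* $I=\sum_it_iKL(q_i\|p)$ is the mutual information between the subgroup label and $Z$. For $\lambda\ge0$, optimize over splittings of $p$ to define

$$U_\lambda f(p)\equiv\sup\Big\{\sum_it_if(q_i)-\lambda I\Big\},\qquad L_\lambda f(p)\equiv\inf\Big\{\sum_it_if(q_i)+\lambda I\Big\}.\tag{4}$$

The *entropic smoothing* of $\Psi$ is

$$\Psi_\lambda(P)\equiv E_Pf_\lambda(\theta_P(W)),\qquad f_\lambda\equiv L_\lambda U_\lambda f.$$

A larger $\lambda$ means less smoothing.

### 1.4 Proposed method

Suppose that an initial estimator of $\theta_P$ has Kullback–Leibler risk $\epsilon$. Besides sampling error, the one-step estimator of $\Psi_\lambda$ has a smoothing bias and a remainder of size at most $\lambda\epsilon$. The remainder is unknown, since $\epsilon$ is. However, up to a further multiple of $\lambda\epsilon$, the smoothing bias has a bound that can be computed from the data.

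We therefore increase $\lambda$ for as long as the estimate moves by no more than this bound can explain. The rule needs no variance estimate and no model for the bias.

### 1.5 State of the art

**Data-adaptive smoothing.** Our selector uses the comparison idea of Lepski (1990), with thresholds taken from the bias instead of the noise. In pointwise function estimation, adaptation costs a logarithm (Lepski, 1990; Brown and Low, 1996). Our oracle inequality has no such factor. Selectors for propensity score truncation are studied by Ju et al. (2017) and Xu et al. (2026).

**Non-smooth causal parameters.** Luedtke and van der Laan (2016) obtain root-$n$ inference for the optimal value. Whitehouse et al. (2025) do so by softmax smoothing, with a temperature whose admissible range depends on a margin exponent and on the nuisance error. Levy and van der Laan (2018) apply kernel smoothing to the parameter of Example 3.

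**Optimality of first-order estimators.** Balakrishnan et al. (2023) and Jin and Syrgkanis (2025) prove that first-order estimators of smooth parameters are optimal when the model is a ball around a given initial estimate. Gu (2026) extends such conclusions, for the partial linear model, to worst-case known function classes. In a specified model, higher-order estimators can do better (Bickel and Ritov, 1988; Robins et al., 2008). Our lower bounds concern a specified model, arbitrary $f$, and estimators that may exploit the model fully.

**Moduli and lower bounds.** The first modulus goes back to Donoho and Liu (1991). Takatsu and Kuchibhotla (2024) derive lower bounds from smooth surrogates. We use mixtures over unknown relevant covariates, as in sparse regression (e.g. Cai and Guo, 2017), and moment matching (Lepski et al., 1999).

**Regularization and approximation.** Double envelopes with a quadratic penalty are due to Lasry and Lions (1986). For versions based on convex envelopes, see Kirchheim and Kristensen (2001), Zhang (2008), and Fathi and Zavidovique (2010). The penalty in (4) is that of rational inattention (Sims, 2003). Our approximation lemmas are local Hellinger versions of Marchaud's inequality (see Ditzian and Totik, 1987).

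### 1.6 Contributions and article organization

Section 2 shows that entropic smoothing always gives a pathwise differentiable parameter, and defines the estimator. Section 3 bounds its risk by a multiple of $\omega_1(P,1/n)+\omega_2(P,\epsilon)$ when $P_W$ is atomless. It then gives our main result, Theorem 3, a corresponding local minimax lower bound in tree models. That bound is sharp up to a constant when there are polynomially many independent continuous covariates. With one continuous covariate and non-polynomial $f$, it is sharp up to $s^\eta\log^2(nd)$. Section 4 treats the examples, and Section 5 discusses limitations. The longer proofs are in the appendix.

## 2 Estimator

### 2.1 The approximating family

Let $G_\lambda\equiv U_\lambda f-L_\lambda f$. Call $\tilde f$ *$\lambda$-smooth* if $|\sum_it_i\tilde f(q_i)-\tilde f(p)|\le\lambda I$ for every splitting of every $p$. Any function that has a first-order expansion with remainder at most $\lambda KL$ is $\lambda$-smooth, as one sees by averaging the expansion over a splitting.

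**Theorem 1.** *Let $\lambda\ge0$.*

*(i) The function $f_\lambda$ takes values in $[0,1]$, is $\lambda$-smooth, and satisfies $|f_\lambda-f|\le G_\lambda$.*

*(ii) For every $\lambda$-smooth $\tilde f$, we have $\|f_\lambda-f\|_\infty\le2\|\tilde f-f\|_\infty$.*

*(iii) There is a Borel function $\phi_\lambda(p,z)$ such that*

$$\Big|\sum_zq_z\phi_\lambda(p,z)-f_\lambda(q)\Big|\le\lambda KL(q\|p)\qquad\text{whenever }q\ll p.\tag{5}$$

**Proof.** The trivial splitting gives $0\le L_\lambda f\le f\le U_\lambda f\le1$. By monotonicity of $L_\lambda$, we have $L_\lambda f\le f_\lambda\le U_\lambda f$. This proves the bounds in (i).

Put $F=U_\lambda f$ and $N(p)=\sum_zp_z\log p_z$, so that $I=\sum_it_iN(q_i)-N(p)$. Then $F-\lambda N$ is the concave envelope of $f-\lambda N$, and $f_\lambda+\lambda N$ is the convex envelope of $F+\lambda N$. For (i), it remains to show that $f_\lambda-\lambda N$ is concave.

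Represent two splittings of $p$ by labels $X,X'$ that are conditionally independent given $Z\sim p$. Write $p_X$, $p_{X'}$, $p_{XX'}$ for the conditional laws of $Z$. The definition of $L_\lambda$, followed by concavity of $F-\lambda N$, gives

$$Ef_\lambda(p_{X'})\le EF(p_{XX'})+\lambda I(X;Z\mid X')\le EF(p_X)+\lambda I(X';Z\mid X)+\lambda I(X;Z\mid X').$$

By conditional independence, $I(X;Z\mid X')=I(X;Z)-I(X;X')\le I(X;Z)$, and likewise with the labels exchanged. Taking the infimum over the splitting $X$ yields $Ef_\lambda(p_{X'})\le f_\lambda(p)+\lambda I(X';Z)$. This is the required concavity.

For (ii), both operators fix $\tilde f$ and are nonexpansive in supremum norm. Hence $\|f_\lambda-\tilde f\|_\infty\le\|f-\tilde f\|_\infty$.

For (iii), work on the face $\{q:q\ll p\}$. The convex functions $\lambda N\pm f_\lambda$ have a differentiable sum on its relative interior. Each therefore has unique subgradients there and is continuously differentiable. Let $\phi_\lambda(p,z)$ be the value at the vertex $e_z$ of the affine tangent to $f_\lambda$ at $p$, and set it to zero if $p_z=0$. The two subgradient inequalities at $p$ are exactly (5). ∎

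Taking $q=e_z$ in (5) gives $|\phi_\lambda(p,z)|\le1+\lambda\log(1/p_z)$. Hence

$$D^*_\lambda(P)\equiv\phi_\lambda(\theta_P(W),Z)-\Psi_\lambda(P)$$

is square integrable. Integrating (5) and using the chain rule for $KL$ gives

$$|\Psi_\lambda(P_u)-\Psi_\lambda(P)-P\{uD^*_\lambda(P)\}|\le\lambda KL(P_u\|P)\le\lambda Pu^2 .$$

Thus $\Psi_\lambda$ is pathwise differentiable at every $P$ along the paths $t\mapsto P_{tu}$, with canonical gradient $D^*_\lambda(P)$.

### 2.2 Sample splitting and notations

Define

$$B_\lambda(p)\equiv\sup_{q\in\mathcal S}\{G_\lambda(q)-\lambda h^2(q,p)\},\qquad b_\lambda(P)\equiv E_PB_\lambda(\theta_P(W)).\tag{6}$$

The function $B_\lambda$ is continuous in $p$ and takes values in $[0,1]$. It is a supremum of nonincreasing affine functions of $\lambda$, so it increases to $B_0$ as $\lambda\downarrow0$. Theorem 1 and the triangle inequality for $h$ give

$$\Big|\sum_zq_z\phi_\lambda(p,z)-f(q)\Big|\le B_\lambda(p)+2\lambda KL(q\|p)\qquad(q\ll p),\tag{7}$$

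$$B_{2\lambda}(p)\le B_\lambda(q)+2\lambda h^2(p,q).\tag{8}$$

Integrating (7) under $P_u$ and under $P$, we obtain

$$|\Psi(P_u)-\Psi(P)-P\{uD^*_\lambda(P)\}|\le3b_\lambda(P)+2\lambda t\qquad\text{for }u\in\mathcal U(P,t).\tag{9}$$

Let $n=2m\ge4$. One half of the sample is used to compute an initial estimate $\hat\theta$, and $P_m$ is the empirical distribution of the other half. The one-step estimator of $\Psi_\lambda(P)$ and its bias bound are

$$T(\lambda)\equiv P_m\phi_\lambda(\hat\theta(W),Z),\qquad\hat b(\lambda)\equiv P_mB_\lambda(\hat\theta(W)).$$

### 2.3 Estimator definition

Let $\mathcal G=\{2n,n,n/2,n/4,\dots\}$.

1. Set $\lambda_0=0$. While $\hat b(\lambda_j)>0$, let $\lambda_{j+1}$ be the smallest $\lambda\in\mathcal G$ with $\hat b(\lambda)\le\hat b(\lambda_j)/2$, stopping if no grid point qualifies. Since $\hat b(\lambda)\to\hat b(0)$ as $\lambda\downarrow0$, this defines a finite sequence $\lambda_0<\dots<\lambda_J$.
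2. Let $\hat\jmath$ be the first $j<J$ such that $|T(\lambda_{j+1})-T(\lambda_j)|>3\hat b(\lambda_j)$. If there is none, set $\hat\jmath=J$.
3. Compute $T(\lambda_{\hat\jmath})$. Repeat with the halves exchanged, and let $\widehat\Psi_n$ be the average of the two results.

## 3 Risk analysis

The value of $C$ may change from line to line. We write $P_n$ for the empirical distribution of the full sample.

### 3.1 Analysis of the smoothing parameter selector

The only assumption needed here names the accuracy of $\hat\theta$. The estimator does not use $\epsilon$.

**A1.** $\epsilon\ge1/n$ and $E\,KL(\theta_P(W)\|\hat\theta(W))\le\epsilon$, where $W\sim P_W$ is independent of $\hat\theta$.

Put $\rho(P,t)\equiv\inf_{\lambda>0}\{b_\lambda(P)+\lambda t\}$. Note that $\rho(P,ct)\le c\rho(P,t)$ for $c\ge1$.

**Theorem 2.** *Assume A1. There is a universal constant $C$ such that, for all $0<\lambda\le n$,*

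$$E_P\big|\widehat\Psi_n-\Psi(P)-P_nD^*_\lambda(P)\big|\le C\{b_\lambda(P)+\lambda\epsilon\},\tag{10}$$

*and*

$$E_P|\widehat\Psi_n-\Psi(P)|\le2\omega_1(P,1/n)+C\rho(P,\epsilon).\tag{11}$$

*If $P_W$ is atomless, then $\rho(P,\epsilon)\le C_k\,\omega_2(P,\epsilon)$, where $C_k$ depends only on $k$.*

The last claim follows from the next lemma. For $r\ge2$, define

$$\Delta^rf(x,y)\equiv2^{1-r}\sum_{i=0}^r(-1)^i\binom rif\Big(x+\frac ir(y-x)\Big),$$

$$\Omega^r_\lambda(p)\equiv\sup_{x,y\in\mathcal S}\big\{|\Delta^rf(x,y)|-\lambda h^2(x,p)-\lambda h^2(y,p)\big\}.$$

Write $\Omega_\lambda=\Omega^2_\lambda$ and $\rho^*(P,t)\equiv\inf_{\lambda>0}\{E_P\Omega_\lambda(\theta_P(W))+\lambda t\}$.

**Lemma 1.** *(a) For some $C=C(k)$ and all $\lambda>0$, we have $B_{C\lambda}\le C\,\Omega_\lambda$. Hence $\rho\le C\rho^*$.*

*(b) If $P_W$ is atomless, then $\omega_2(P,t)\le\rho^*(P,t)\le4\omega_2(P,t)$ for all $t>0$.*

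### 3.2 Asymptotic normality at regular distributions

**Corollary 1.** *Fix $P$ with $P_W$ atomless. Suppose that some mean-zero $D^*\in L_2(P)$ satisfies*

$$\sup_{u\in\mathcal U(P,t)}|\Psi(P_u)-\Psi(P)-P(uD^*)|=o(\sqrt t)\qquad(t\to0).$$

*If A1 holds with $\epsilon=\epsilon_n$ and $\omega_2(P,\epsilon_n)=o(n^{-1/2})$, then*

$$\widehat\Psi_n-\Psi(P)=P_nD^*+o_P(n^{-1/2}).$$

**Confidence intervals.** Under these conditions the estimator is asymptotically normal with the efficient variance. If that variance is positive, one can compute the estimator on a fixed number of disjoint groups of equal size. Student's interval based on the group estimates then has asymptotically exact coverage (Ibragimov and Müller, 2010).

### 3.3 Minimax optimality in tree models

A *tree* is a partition of $\mathbb R^d$ obtained by successively cutting a cell according to whether $w_j\le c$, for some coordinate $j$ and real number $c$. Its cells are called leaves. Let $\mathcal M_s$ be the set of all $P$ such that $\theta_P$ is constant on the leaves of a tree with at most $s$ leaves. The covariate distribution is unrestricted. Put

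$$\epsilon_s\equiv\frac{s\log(nd)}n.$$

**Lemma 2.** *There is an initial estimator, not depending on $s$ or $f$, that satisfies A1 with $\epsilon=4k\epsilon_s$ for every $s\ge1$ and every $P\in\mathcal M_s$.*

In this subsection $\widehat\Psi_n$ uses that initial estimator. For a set $\mathcal N$ of distributions, let

$$R(\mathcal N)\equiv\inf_T\sup_{P'\in\mathcal N}E_{P'}|T-\Psi(P')|,$$

where the infimum is over all estimators based on $n$ observations. The lower bound needs either one of the following conditions.

**A2** (many covariates). For some $a\in(0,1)$, at least $(nd)^a$ coordinates of $W$ have continuous distributions and are independent of one another and of the remaining coordinates. Also $n\ge n_0(a)$.

**A3** (any dimension). At least one coordinate of $W$ has a continuous distribution, and $f$ is not a polynomial on $\mathcal S$.

Under A2, set $\Gamma=1$; constants may depend only on $k$ and $a$. Under A3, fix any $\eta>0$ and set $\Gamma=s^\eta\log^2(nd)$; constants may depend only on $k$, $f$ and $\eta$.

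**Theorem 3.** *There are constants $K$ and $C$ with the following property. Let $P\in\mathcal M_s$ with $\epsilon_s\le1$, and assume A2 or A3. Put*

$$\mathcal N(t)\equiv\{P'\in\mathcal M_{Ks}:H^2(P',P)\le t\}.$$

*Then*

$$C^{-1}E_P|\widehat\Psi_n-\Psi(P)|\ \le\ \omega_1(P,1/n)+\omega_2(P,\epsilon_s)\ \le\ C\,\Gamma\,R(\mathcal N(\epsilon_s)),\tag{12}$$

*and*

$$\sup_{P'\in\mathcal N(\epsilon_s)}E_{P'}|\widehat\Psi_n-\Psi(P')|\le C\,\Gamma\,R(\mathcal N(4\epsilon_s)).\tag{13}$$

The competing estimators in (12) and (13) may depend on both $s$ and $P$, while $\widehat\Psi_n$ depends on neither. The global version needs no enlargement of the model.

**Corollary 2.** *Let $s\ge K$ and $\epsilon_s\le1$. Suppose either that $d\ge(nd)^a$ and $n\ge n_0(a)$, in which case $\Gamma=1$, or that $f$ is not a polynomial, in which case $\Gamma=s^\eta\log^2(nd)$. Then*

$$\sup_{P\in\mathcal M_s}E_P|\widehat\Psi_n-\Psi(P)|\le C\,\Gamma\,R(\mathcal M_s).$$

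The first condition on $d$ holds for some $a$ whenever $d$ is at least a fixed positive power of $n$. The main step in both proofs is to show that trees can hide the second differences of $f$ from every estimator.

**Lemma 3.** *In the setting of Theorem 3, let $R=R(\mathcal N(\epsilon_s))$. For suitable constants $K$ and $C$,*

$$E_P\Omega_\lambda(\theta_P(W))\le C\Gamma R\qquad\text{for all }\lambda>C\Gamma R/\epsilon_s.$$

We also use Le Cam's inequality. Let $Q_0,Q_1$ be mixtures of $n$-fold products of elements of $\mathcal N$, and suppose that $\Psi$ equals $\psi_i$ on all components of $Q_i$. Then $2R(\mathcal N)\ge|\psi_1-\psi_0|\int\min(dQ_0,dQ_1)$. Moreover $\int\min(dQ_0,dQ_1)\ge\frac12e^{-KL(Q_1\|Q_0)}$ (Tsybakov, 2009, Lemma 2.6), and $KL(Q_1\|Q_0)\le\log\int dQ_1^2/dQ_0$. Therefore

$$|\psi_1-\psi_0|\le11R(\mathcal N)\qquad\text{if }\ TV(Q_0,Q_1)\le\tfrac12\ \text{ or }\ \int dQ_1^2/dQ_0\le e.\tag{14}$$

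**Proof of Theorem 3.** Write $\epsilon=\epsilon_s$. The first inequality in (12) follows from Theorem 2 and Lemma 2. Lemmas 1 and 3 give

$$\omega_2(P,\epsilon)+\rho(P,\epsilon)\le C\Gamma R(\mathcal N(\epsilon)).\tag{15}$$

Now take any $P'\in\mathcal M_{s'}$, for any $s'$, and any $u\in\mathcal U(P',1/n)$. Let $\bar u$ be the conditional expectation of $u$ given $Z$ and the leaf containing $W$. Then $\bar u\in\mathcal U(P',1/n)$, $P'_{\bar u}\in\mathcal M_{s'}$ and $H^2(P'_{\bar u},P')\le1/n$. The $n$-fold products of $P'$ and $P'_{\bar u}$ satisfy the second condition in (14).

The gradient $D^*_\lambda(P')$ depends only on $Z$ and the leaf, so it has the same inner product with $u$ and $\bar u$. Applying (9) to both gives

$$\omega_1(P',1/n)\le11R(\mathcal N)+6\rho(P',1/n)\tag{16}$$

for any set $\mathcal N$ that contains $P'$ and all these $P'_{\bar u}$. Taking $P'=P$ and using (15) completes the proof of (12).

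For (13), let $P'\in\mathcal N(\epsilon)$. Then (16) applies with $\mathcal N=\mathcal N(4\epsilon)$. By (11), Lemma 2 and (15), it suffices to prove that $\rho(P',\epsilon)\le C\rho(P,\epsilon)$.

The triangle inequality gives $\int h^2(\theta_{P'},\theta_P)\,dP'_W\le4\epsilon$. We also have

$$dP'_W\le2\,dP_W+2\big(\sqrt{dP'_W}-\sqrt{dP_W}\big)^2,\qquad\sup B_\lambda\le\sup G_\lambda\le b_\lambda(P)+2\lambda .$$

Hence, by (8) and $\epsilon\le1$,

$$b_{2\lambda}(P')\le\int B_\lambda(\theta_P)\,dP'_W+8\lambda\epsilon\le4b_\lambda(P)+12\lambda\epsilon.$$

It follows that $\rho(P',\epsilon)\le14\rho(P,\epsilon)$. ∎

**Proof of Corollary 2.** Let $R=R(\mathcal M_s)$. Apply Lemma 3, with $\lfloor s/K\rfloor$ in place of $s$, to the law with $W$ uniform on $[0,1]^d$ and $\theta_P\equiv p$. Its neighborhood lies in $\mathcal M_s$. Hence $\Omega_\lambda(p)\le C\Gamma R$ for every $p$ and every $\lambda>C\Gamma R/\epsilon_s$. By Lemma 1(a), $\rho(P',\epsilon_s)\le C\Gamma R$ for every $P'$. Conclude by (11), Lemma 2, and (16) with $\mathcal N=\mathcal M_s$. ∎

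## 4 Examples

Throughout this section $P_W$ is atomless and A1 holds with $\log n/n\le\epsilon\le1$. Inside probabilities, $g$ and $\tau$ are evaluated at $\theta_P(W)$. In the setting of Theorem 3, with $\epsilon=\epsilon_s$, each expression for $\omega_2$ below is also a local minimax lower bound up to the factor $C\Gamma$.

### 4.1 Estimation of a counterfactual mean

**Corollary 3.** *In Example 1, up to universal constants,*

$$\omega_2(P,\epsilon)\asymp\inf_{\delta>0}\{P(g\le\delta)+\epsilon/\delta\}.$$

*If $P(g\le\delta)\le C_0\delta^\alpha$ for all $\delta>0$, where $\alpha>0$, then the risk of $\widehat\Psi_n$ is $O(n^{-1/2}+\epsilon^{\alpha/(1+\alpha)})$.*

Here $\delta$ acts as a truncation level. Its best value depends on the accuracy of the initial estimator, which a comparison of bias and variance alone does not take into account.

### 4.2 Estimation of the optimal value and of the share with a positive effect

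**Corollary 4.** *Suppose that all coordinates of $\theta_P(W)$ are at least $c_0>0$ almost surely. Let $\gamma=1$ in Example 2 and $\gamma=0$ in Example 3. Up to constants depending on $c_0$,*

$$\omega_2(P,\epsilon)\asymp\inf_{0<\delta\le1}\delta^\gamma\{P(|\tau|\le\delta)+\epsilon/\delta^2\}.$$

*If $P(|\tau|\le\delta)\le C_0\delta^\alpha$ for all $\delta>0$, where $\alpha\ge0$, then the risk of $\widehat\Psi_n$ is $O(n^{-1/2}+\epsilon^{(\alpha+\gamma)/(\alpha+2)})$.*

For the optimal value, the second term is negligible when $\epsilon=o(n^{-(2+\alpha)/(2+2\alpha)})$. The same exponent arises from the conditions of Whitehouse et al. (2025), but here $\alpha$ need not be known. If $P(\tau=0)$ is bounded away from zero, then $\omega_2\asymp\sqrt\epsilon$. Root-$n$ results at such laws therefore cannot be locally uniform in tree models under A2.

## 5 Discussion

For parameters of the form (1) in high-dimensional tree models, no estimator improves on the rate of a one-step estimator of a suitably smoothed parameter. The smoothing can be read off from $f$, and its level can be learned at the cost of a constant. In low dimension, for non-polynomial $f$, no estimator improves on it by a power of $n$. We do not know how much of the factor $s^\eta\log^2(nd)$ is necessary.

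The results have several limits.

- They do not cover a density or a dose-response curve at a point.
- A1 measures the accuracy of the whole conditional law by one number, so the bounds do not exploit double robustness.
- We do not claim optimality over Hölder classes, where higher-order corrections are known to help.
- Confidence intervals are given only in the regular case.
- The initial estimator of Lemma 2 is not computationally practical. Theorem 2 does apply to any learner, and (4) involves only convex envelopes in dimension $k-1$.

## 6 Appendix

### 6.1 Analysis of the selector

**Lemma 4.** *For $\psi\in L_1(P)$ and an i.i.d. sample of size $l$, there is $u\in\mathcal U(P,1/(4l))$ such that $E|(P_l-P)\psi|=2P(u\psi)$.*

**Proof.** Let $S$ be the sign of $(P_l-P)\psi$, and put $u(o)=\frac12\{E(S\mid O_1=o)-ES\}$. Then $|u|\le1$ and $Pu=0$. The variables $2u(O_i)$ are projections of $S-ES$ onto orthogonal subspaces, so $4lPu^2\le1$. By symmetry, $E|(P_l-P)\psi|=E[S\{\psi(O_1)-P\psi\}]=2P(u\psi)$. ∎

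Let $E'$ denote expectation given $\hat\theta$ and the covariates of the evaluation half. Put

$$\hat\epsilon=P_mKL(\theta_P\|\hat\theta)+\frac{\log3}m.$$

Under A1, $E\hat\epsilon\le4\epsilon$.

**Lemma 5.** *Let $0\le\lambda\le\lambda'$ with $\lambda'>0$. Both may depend on the conditioning variables. Then*

$$E'\big(|T(\lambda)-T(\lambda')|-\hat b(\lambda)-\hat b(\lambda')\big)_+\le4\lambda'\hat\epsilon.$$

**Proof.** Fix $p$ and put $\psi(z)=\pm\{\phi_\lambda(p,z)-\phi_{\lambda'}(p,z)\}/(4\lambda')$. Take $q_z\propto p_ze^{\psi(z)}$ and apply (7) at both levels:

$$\log\sum_zp_ze^{\psi(z)}=\sum_zq_z\psi(z)-KL(q\|p)\le\frac{B_\lambda(p)+B_{\lambda'}(p)}{4\lambda'}.$$

Let $X$ be $m/(4\lambda')$ times the positive part in the statement. If the $Z_i$ were drawn independently from $\hat\theta(W_i)$, the display would give $Ee^X\le3$, with a contribution of one from each sign and one from the positive part. The change-of-measure inequality $E_QX\le KL(Q\|Q')+\log E_{Q'}e^X$ then gives $E'X\le m\hat\epsilon$. ∎

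**Proof of Theorem 2.** It suffices to prove (10) for one half, with $T(\lambda_{\hat\jmath})$ and $P_m$ in place of $\widehat\Psi_n$ and $P_n$. Choose $\lambda^*\in\mathcal G\cap[2\lambda,4\lambda)$. By (8),

$$E\hat b(\lambda^*)\le b_\lambda(P)+2\lambda\epsilon.\tag{17}$$

*Step 1: the selected level against $\lambda^*$.* Write $T_j=T(\lambda_j)$ and $\hat b_j=\hat b(\lambda_j)$. Let $j^*$ be the last index with $\lambda_{j^*}\le\lambda^*$. Then $\hat b_{j^*}\le2\hat b(\lambda^*)$, since otherwise $\lambda_{j^*+1}$ would exist and be at most $\lambda^*$.

Put $\xi_j=(|T_{j+1}-T_j|-\frac32\hat b_j)_+$. The levels $\lambda_j$ depend only on the conditioning variables, and $\sum_{j<j^*}\lambda_{j+1}\le2\lambda^*$. Lemma 5 therefore gives $E'\sum_{j<j^*}\xi_j\le8\lambda^*\hat\epsilon$.

- If $\hat\jmath\ge j^*$, then $|T_{\hat\jmath}-T_{j^*}|\le3\sum_{j\ge j^*}\hat b_j\le6\hat b_{j^*}$.
- If $\hat\jmath<j^*$, then $\xi_{\hat\jmath}>\frac32\hat b_{\hat\jmath}$. Hence $|T_{\hat\jmath}-T_{j^*}|\le3\hat b_{\hat\jmath}+\sum_{j<j^*}\xi_j\le3\sum_{j<j^*}\xi_j$.

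Applying Lemma 5 once more, to $\lambda_{j^*}$ and $\lambda^*$, we get

$$E'|T_{\hat\jmath}-T(\lambda^*)|\le15\hat b(\lambda^*)+28\lambda^*\hat\epsilon.$$

By (17), the expectation of this is at most $C\{b_\lambda(P)+\lambda\epsilon\}$.

*Step 2: linearization.* Condition on $\hat\theta$ only. Let $\hat P$ have covariate law $P_W$ and conditional law $\hat\theta$. Put $\psi=\phi_{\lambda^*}(\hat\theta(W),Z)-\phi_\lambda(\theta_P(W),Z)$. This is integrable, because $KL(P\|\hat P)<\infty$ almost surely. For $u\in\mathcal U(P,1/n)$,

$$KL(P_u\|\hat P)+KL(P_{-u}\|\hat P)=2KL(P\|\hat P)+KL(P_u\|P)+KL(P_{-u}\|P).$$

Thus $KL(P_u\|\hat P)\le2KL(P\|\hat P)+2/n$. Compare both terms of $P_u\psi$ with $\Psi(P_u)$ using (7):

$$|P_u\psi|\le2PB_{\lambda^*}(\hat\theta)+2b_\lambda(P)+4\lambda^*\{KL(P\|\hat P)+1/n\}+2\lambda/n.$$

This includes the case $u=0$. By Lemma 4, $E(|P_m\psi|\mid\hat\theta)\le3|P\psi|+2|P_u\psi|$ for one such $u$. By A1 and (17), $E|P_m\psi|\le C\{b_\lambda(P)+\lambda\epsilon\}$. Finally,

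$$T(\lambda^*)=\Psi_\lambda(P)+P_mD^*_\lambda(P)+P_m\psi,\qquad|\Psi_\lambda(P)-\Psi(P)|\le b_\lambda(P).$$

This proves (10).

*Step 3: the risk bound.* Lemma 4 and (9) give

$$E|P_nD^*_\lambda(P)|\le2\omega_1(P,1/n)+6b_\lambda(P)+\lambda/n.$$

Since $b_\lambda\le1\le n\epsilon$, the infimum defining $\rho(P,\epsilon)$ can be restricted to $\lambda\le n$. This gives (11). The last claim is Lemma 1. ∎

**Proof of Corollary 1.** Choose $\lambda_n\le n$ with $b_{\lambda_n}(P)+\lambda_n\epsilon_n=o(n^{-1/2})$. By (9) and the hypothesis, $P\{u(D^*_{\lambda_n}(P)-D^*)\}=o(n^{-1/2})$ uniformly over $u\in\mathcal U(P,1/n)$. Lemma 4 gives $E|P_n(D^*_{\lambda_n}(P)-D^*)|=o(n^{-1/2})$. Now apply (10). ∎

### 6.2 Approximation lemmas

We use the multivariate Whitney theorem (Brudnyi, 1970; see also Brudnyi and Kalton, 2000). It states that if $f$ is continuous on a convex body $\mathcal B$ and $|\Delta^rf(x,y)|\le\beta$ for all $x,y\in\mathcal B$, then some polynomial $\pi$ of total degree less than $r$ satisfies $|f-\pi|\le C\beta$ on $\mathcal B$. The constant depends only on $r$ and the dimension.

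The theorem extends to bounded Borel $f$. Average $f((1-a)x+ay)$ over $y$ uniform on $\mathcal B$. The result is continuous in $x$, satisfies the same difference bound, and converges to $f$ almost everywhere as $a\downarrow0$. A subsequential limit of the approximating polynomials therefore satisfies $|f-\pi|\le C\beta$ outside a null set. Given any $x\in\mathcal B$, choose $y$ so that the points $x+i(y-x)/r$, $1\le i\le r$, avoid that set. The bound on $\Delta^r(f-\pi)(x,y)$ then gives $|f(x)-\pi(x)|\le2^r(C+1)\beta$.

For fixed $p$, let $\mathcal B(t)=\{x\in\mathcal S:h^2(x,p)\le t\}$. For $t>0$ this is a convex body in the affine hull of $\mathcal S$, and on it $|\Delta^rf|\le\Omega^r_\lambda(p)+2\lambda t$.

**Proof of Lemma 1(a).** Fix $\beta>\Omega_\lambda(p)$ and put $t_j=4^j\beta/\lambda$ for $j\ge0$. Whitney's theorem gives affine functions $\ell_j$ with $|f-\ell_j|\le C\lambda t_j$ on $\mathcal B(t_j)$. Hence $|\ell_{j+1}-\ell_j|\le C\lambda t_j$ on $\mathcal B(t_j)$.

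Let $q\ll p$. Put $v=q-p$ and $\varphi(a)=h^2(p+av,p)$. Let $J$ be the first index with $q\in\mathcal B(t_J)$. For $j<J$, choose $a_j\in(0,1)$ with $\varphi(a_j)=t_j$. An affine function bounded by $M$ at $p$ and at $p+a_jv$ is bounded by $2M/a_j$ at $q$. Therefore

$$|f(q)-\ell_0(q)|\le C\lambda t_J+C\lambda\sum_{j<J}\frac{t_j}{a_j}.\tag{18}$$

The function $\varphi$ is convex and increasing. The sets $\{a:t_j/4<\varphi(a)\le t_j\}$ are disjoint, and the $j$-th lies in $(0,a_j]$. It follows that

$$\sum_{j<J}\frac{t_j}{a_j}\le\frac43\int_0^1\frac{\varphi'(a)}a\,da.$$

With sums taken over the support of $p$, we have

$$\varphi'(a)=\sum_zv_z\Big(1-\sqrt{\frac{p_z}{p_z+av_z}}\Big)\le a\sum_z\frac{v_z^2}{p_z+av_z},\qquad KL(q\|p)=\int_0^1(1-a)\sum_z\frac{v_z^2}{p_z+av_z}\,da.$$

Thus the integral of $\varphi'(a)/a$ over $(0,\frac12)$ is at most $2KL(q\|p)$. Over $(\frac12,1)$ it is at most $2\varphi(1)\le2KL(q\|p)$. Also $\lambda t_J\le\beta+4\lambda h^2(q,p)$. So (18) gives

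$$|f(q)-\ell_0(q)|\le C\beta+C\lambda KL(q\|p).$$

Average this over splittings of $p$ and let $\beta\downarrow\Omega_\lambda(p)$. We obtain $G_{C_1\lambda}\le C_1\Omega_\lambda$ on $\mathcal S$, for some $C_1=C_1(k)$.

Finally, the triangle inequality gives $\Omega_{2\lambda}(q)\le\Omega_\lambda(p)+4\lambda h^2(q,p)$ for all $p,q$. Hence

$$G_{4C_1\lambda}(q)\le G_{2C_1\lambda}(q)\le C_1\Omega_\lambda(p)+4C_1\lambda h^2(q,p),$$

which says that $B_{4C_1\lambda}(p)\le C_1\Omega_\lambda(p)$. ∎

**Proof of Lemma 1(b).** The difference in (3) equals $\int\Delta^2f(\theta_{P'},\theta_{P''})\,dP_W$. This gives $\omega_2\le\rho^*$.

Conversely, let $\omega>\omega_2(P,t)$, and take measurable maps $x,y:\mathbb R^d\to\mathcal S$. Put $c=h^2(x,\theta_P)+h^2(y,\theta_P)$. If a set $V$ satisfies $\int_Vc\,dP_W\le t$, then $\int_V|\Delta^2f(x,y)|\,dP_W\le2\omega$. To see this, replace $\theta_P$ by $x$ and by $y$ on the part of $V$ where the difference is positive, and then do the same on the part where it is negative.

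Since $P_W$ is atomless, $\mathbb R^d$ can be partitioned into at most $1+Pc/t$ such sets. With $\lambda=2\omega/t$, we obtain

$$P\{|\Delta^2f(x,y)|-\lambda c\}\le2\omega.$$

The functions of $p$ whose supremum defines $\Omega_\lambda$ are equicontinuous, so near-maximizers can be chosen constant on the cells of a finite Borel partition of $\mathcal S$. Hence $E_P\Omega_\lambda(\theta_P(W))\le2\omega$ and $\rho^*(P,t)\le4\omega$. ∎

**Lemma 6.** *For $r\ge2$ there is $C=C(k,r)$ such that, for all $\lambda\ge1$,*

$$\Omega_{C\lambda\log n}(p)\le C\{\Omega^r_\lambda(p)+\lambda/n\}.$$

**Proof.** We first show that a polynomial $\pi$ of degree less than $r$ with $|\pi|\le M$ on $\mathcal B(t')$, where $0<t'\le2$, satisfies

$$|\Delta^2\pi(x,y)|\le CMt/t'\qquad\text{for }x,y\in\mathcal B(t),\ t\le t'.\tag{19}$$

Let $z^*$ maximize $p_z$. For $z\ne z^*$, put $a_z=(\sqrt{t'p_z}+t')/(4k)$, which is less than $1/k$. The point $p+a_z(e_z-e_{z^*})$ lies in $\mathcal S$, and its squared distance from $p$ is at most $t'/(4k)+ka_z^2\le t'$. In the coordinates $(x_z-p_z)/a_z$, $z\ne z^*$, the set $\mathcal B(t')$ thus contains the unit simplex. The coefficients of $\pi$ in these coordinates are therefore at most $CM$.

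On $\mathcal B(t)$ we have $|x_z-p_z|\le2\sqrt{tp_z}+t\le8k\sqrt{t/t'}\,a_z$. So the terms of degree two or more are at most $CMt/t'$ there. This proves (19).

Now put $\beta=\Omega^r_\lambda(p)+\lambda/n$ and $t_j=2\cdot4^{-j}$. Let $J$ be the first index with $\lambda t_J\le\beta$, so that $J\le C\log n$. Take $\pi_0=0$, and take $\pi_1,\dots,\pi_J$ from Whitney's theorem. Then $|f-\pi_j|\le C(\beta+\lambda t_j)$ on $\mathcal B(t_j)$, where the case $j=0$ uses $\lambda\ge1$. For $j<J$, it follows that $|\pi_{j+1}-\pi_j|\le C\lambda t_{j+1}$ on $\mathcal B(t_{j+1})$.

Given $x,y$, let $t=\max\{h^2(x,p),h^2(y,p)\}$, and let $i\le J$ be the last index with $t\le t_i$. Then $\lambda t_i\le\beta+4\lambda t$. Write $f=(f-\pi_i)+\sum_{j<i}(\pi_{j+1}-\pi_j)$ and apply (19) to each term of the sum. This gives

$$|\Delta^2f(x,y)|\le C\beta+C(1+J)\lambda t,$$

which proves the lemma. ∎

### 6.3 The initial estimator

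**Proof of Lemma 2.** We use a progressive mixture (see Yang and Barron, 1999). Given $m+1$ covariate values, define a law $\Pi$ for their labels as follows. Draw $s$ with probability $2^{-s}$. Draw uniformly one of the partitions of the $m+1$ indices induced by trees with at most $s$ leaves. For each block, draw a uniform point of $\mathcal S$, and then draw the labels of that block independently from it.

To compute $\hat\theta(w)$, form $\Pi$ for $(W_1,\dots,W_m,w)$. Take the conditional law of the last label given that the first $i$ labels are $Z_1,\dots,Z_i$, and average it over $i=0,\dots,m$.

The construction of $\Pi$ commutes with permutations of the indices. Use convexity of $KL$, and exchange observations $i+1$ and $m+1$ in the $i$-th term. The resulting sum telescopes:

$$(m+1)\,E\,KL(\theta_P(W)\|\hat\theta(W))\le E\log\frac{\prod_{i=1}^{m+1}\theta_P(W_i)_{Z_i}}{\Pi(Z_1,\dots,Z_{m+1})}.$$

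A cut is described by a block, a coordinate and a rank, so there are at most $(dn^2)^s$ induced partitions. In a block of size $j$, the uniform mixture gives each vector of counts probability $\binom{j+k-1}{k-1}^{-1}\ge n^{-(k-1)}$. It therefore gives each label sequence at least $n^{-(k-1)}$ times its probability under any i.i.d. law. For $P\in\mathcal M_s$, the right side is thus at most $s\log(2dn^{k+1})\le2ks\log(nd)$. Divide by $m+1>n/2$. ∎

### 6.4 The lower bound

**Proof of Lemma 3.** Under A2, put $r=2$ and $\kappa=2\log(nd)$. Under A3, fix an integer $r\ge\max(2,2/\eta)$ and put $\kappa=(4s)^{-2/r}$. In both cases let $t=\kappa s/(2n)$, so that $t\le\epsilon_s\le1$.

Let the leaves of $P$ with positive mass have masses $\mu_l$ and conditional laws $p_l$. Choose any $x_l,y_l\in\mathcal S$, and put $c_l=h^2(x_l,p_l)+h^2(y_l,p_l)$. We will prove that, for $0<\alpha\le1$,

$$\alpha\sum_l\mu_lc_l\le t\quad\Longrightarrow\quad\alpha\Big|\sum_l\mu_l\Delta^rf(x_l,y_l)\Big|\le11R.\tag{20}$$

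*Step 1: small boxes.* Put $\bar x_l=(x_l+y_l)/2$, $v_l=(y_l-x_l)/2$ and $\chi_l=\sum_zv_{lz}^2/\bar x_{lz}$, with $0/0=0$. Then $\chi_l\le h^2(x_l,y_l)\le2c_l$.

Using a continuous covariate, cut a box of mass $\alpha\mu_l$ from leaf $l$. Divide it into $\max\{1,\lceil s\alpha\mu_lc_l/t\rceil\}$ boxes of equal mass. This creates at most $2s$ small boxes in total. A small box $V$ in leaf $l$ satisfies $P_W(V)c_l\le t/s$, and hence

$$nP_W(V)\chi_l\le\kappa.\tag{21}$$

All laws constructed below have covariate law $P_W$ and agree with $P$ outside the small boxes. Inside them, their conditional laws lie on the segments $[x_l,y_l]$. By convexity of $h^2$, their squared Hellinger distance from $P$ is at most $t$.

*Step 2: proof of (20) under A2.* Let $\nu=\lceil4/a\rceil$ and $n_0(a)=\nu^\nu$. The number $M$ of $\nu$-element subsets of the independent covariates satisfies

$$M\ge\{(nd)^a/\nu\}^\nu\ge(nd)^3.$$

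These covariates remain independent and continuous conditionally on a box $V$. For a subset $S$, let $\sigma_{V,S}(w)$ be the product, over $j\in S$, of the sign of $w_j$ minus its conditional median in $V$. Conditionally on $V$, these functions are orthonormal and have mean zero.

Let $P^0$ have conditional law $\bar x_l$ on each small box in leaf $l$. For a collection $\mathbf S=(S_V)$, let $P^{\mathbf S}$ have conditional law $\bar x_l+\sigma_{V,S_V}v_l$ on $V$. All these laws belong to $\mathcal M_{Ks}$ with $K=2^{\nu+2}$, and

$$\Psi(P^{\mathbf S})-\Psi(P^0)=\alpha\sum_l\mu_l\Delta^2f(x_l,y_l).$$

Writing $l(V)$ for the leaf containing $V$, orthonormality gives

$$\int\frac{dP^{\mathbf S}dP^{\mathbf S'}}{dP^0}=1+\sum_VP_W(V)\chi_{l(V)}1\{S_V=S'_V\}.$$

Let $Q_0=(P^0)^n$, and let $Q_1$ be the mixture of $(P^{\mathbf S})^n$ over independent uniform $S_V$. Using $1+x\le e^x$, (21), $s\le n$ and $d\ge2$, we get

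$$\int\frac{dQ_1^2}{dQ_0}\le\Big(1+\frac{e^\kappa}M\Big)^{2s}\le\exp\Big(\frac{2s}{nd}\Big)\le e.$$

Now (14) gives (20).

*Step 3: proof of (20) under A3.* Form two multisets from the numbers $2i/r-1$, $0\le i\le r$, each taken with multiplicity $\binom ri$. One uses the even $i$ and the other the odd $i$. Each has $2^{r-1}$ elements, and their power sums agree in every degree below $r$.

Divide each small box into $2^{r-1}$ pieces of equal mass. Assign the elements of the even multiset to the pieces in uniformly random order, independently across boxes. A piece in leaf $l$ that receives $\xi$ gets conditional law $\bar x_l+\xi v_l$. Let $Q_1$ be the resulting mixture of $n$-fold products, and define $Q_0$ likewise from the odd multiset.

All components lie in $\mathcal M_{Ks}$ with $K=2^{r+1}$. The parameter is constant on the components of each mixture, and the two values differ by $\alpha\sum_l\mu_l\Delta^rf(x_l,y_l)$.

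Condition on the covariates. Under either mixture, the labels in different small boxes are then independent. Consider a box $V$ in leaf $l$ containing $N_V$ observations, and let $\xi_i$ be the number assigned to the piece containing observation $i$. Relative to $\bar x_l^{\otimes N_V}$, the labels have density

$$E_\xi\prod_i(1+\xi_i\zeta_i)=\sum_{S\subset\{1,\dots,N_V\}}\Big(E_\xi\prod_{i\in S}\xi_i\Big)\prod_{i\in S}\zeta_i,\qquad\zeta_i=\frac{v_{lZ_i}}{\bar x_{lZ_i}}.$$

The coefficient indexed by $S$ is a symmetric polynomial of degree $|S|$ in the multiset. It is therefore the same under $Q_0$ and $Q_1$ when $|S|<r$, and it is always bounded by one.

Under the reference law, the $\zeta_i$ are independent with mean zero and variance $\chi_l$. By Cauchy–Schwarz, the conditional total variation distance in the box is at most $\{\sum_{j\ge r}\binom{N_V}j\chi_l^j\}^{1/2}$. Since $E\binom{N_V}j\le\{nP_W(V)\}^j/j!$, Jensen's inequality and (21) bound its expectation by

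$$\Big(\sum_{j\ge r}\frac{\kappa^j}{j!}\Big)^{1/2}\le\kappa^{r/2}=\frac1{4s}.$$

Summing over the boxes gives $TV(Q_0,Q_1)\le\frac12$. Now (14) gives (20).

*Step 4: conclusion.* Apply (20) separately to the leaves with positive and with negative differences, setting $x_l=y_l=p_l$ on the others. Take $\alpha=\min\{1,t/\sum_l\mu_lc_l\}$. We obtain

$$\sum_l\mu_l|\Delta^rf(x_l,y_l)|\le22R\Big(1+\frac1t\sum_l\mu_lc_l\Big).$$

Since the pairs $(x_l,y_l)$ were arbitrary,

$$E_P\Omega^r_\lambda(\theta_P(W))\le22R\qquad\text{for all }\lambda\ge22R/t.\tag{22}$$

Under A2 we have $r=2$ and $t=\epsilon_s$, so this is the claim.

Under A3, Whitney's theorem shows that some pair has $|\Delta^rf(x,y)|=c_f>0$, because $f$ is not a polynomial. Hence $\Omega^r_\lambda\ge c_f-4\lambda$ everywhere, and (22) gives $c_f\le110R/t$. We may therefore choose $\lambda_1=CR/t$ with $\lambda_1\ge\max(1,22R/t)$. Lemma 6 and (22) yield

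$$E_P\Omega_{C\lambda_1\log n}(\theta_P(W))\le C(R+\lambda_1/n).$$

Since $1/\kappa\le4s^\eta$, we have $\lambda_1/n\le C\Gamma R$ and $\lambda_1\log n\le C\Gamma R/\epsilon_s$. The claim follows because $\Omega_\lambda$ is nonincreasing in $\lambda$. ∎

### 6.5 Verification of the examples

Suppose that affine functions $\ell_p$, measurable in $p$, satisfy

$$|f(x)-\ell_p(x)|\le\beta(p)+\lambda h^2(x,p)\qquad\text{for all }x\in\mathcal S.$$

Convexity of $h^2$ and the argument used for (9) then give

$$\Omega_\lambda\le2\beta,\qquad\omega_1(P,1/n)\le3P\beta(\theta_P)+\frac\lambda n+\Big\{\frac{E_P\,\ell_{\theta_P(W)}(e_Z)^2}n\Big\}^{1/2}.\tag{23}$$

We also need, with $\bar g=\max\{g(x),g(p)\}$,

$$\sqrt{\bar g}\,|\bar Q_1(x)-\bar Q_1(p)|\le h(x,p),\qquad|g(x)-g(p)|\le2\sqrt{\bar g}\,h(x,p).\tag{24}$$

To prove these, consider the plane vectors $\sqrt g\,(\sqrt{\bar Q_1},\sqrt{1-\bar Q_1})$ at $x$ and at $p$. Their distance is at most $h(x,p)$. It is at least the difference of their lengths, and at least $\sqrt{\bar g}$ times the sine of the angle between them. That sine is at least $|\bar Q_1(x)-\bar Q_1(p)|$. The same bounds hold for the untreated arm.

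**Proof of Corollary 3.** If $g(p)>\delta$, take the affine function

$$\ell_p(x)=\bar Q_1(p)+\frac{g(x)}{g(p)}\{\bar Q_1(x)-\bar Q_1(p)\}.$$

By (24), $|f(x)-\ell_p(x)|\le2h^2(x,p)/g(p)$. If $g(p)\le\delta$, take $\ell_p=0$. Then (23) holds with $\beta=1\{g\le\delta\}$ and $\lambda=2/\delta$.

Conversely, let $g(p)\le\delta$. Keep $\bar Q_0$ fixed, and choose $x,y$ with $g(y)=3g(x)=\min(\delta,1)$, $\bar Q_1(x)=0$ and $\bar Q_1(y)=1$. Then $|\Delta^2f(x,y)|=\frac14$. Both squared distances from $p$ are at most $2\delta$, since $h^2$ is bounded by the $\ell_1$ distance. Thus $\Omega_{1/(32\delta)}(p)\ge\frac18$. Lemma 1(b) gives the formula for $\omega_2$.

For the rate, take $\delta=\epsilon^{1/(1+\alpha)}$. The second moment in (23) is at most

$$1+E_P[g^{-1}1\{g>\delta\}]\le C\{1+\delta^{\alpha-1}\log(e/\delta)\}.$$

Since $\log(e/\delta)/n\le2\epsilon$, we get $\omega_1(P,1/n)\le C(n^{-1/2}+\delta^\alpha)$. Apply Theorem 2. ∎

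**Proof of Corollary 4.** Let all coordinates of $p$ be at least $c_0$. By (24), $\zeta\equiv|\tau(x)-\tau(p)|\le Ch(x,p)$.

In Example 2, compare $f(x)$ with $\bar Q_{a^*}(x)$, where $a^*$ is an optimal arm at $p$. As in the previous proof, $\bar Q_{a^*}$ is within $Ch^2(x,p)$ of a bounded affine function. In Example 3, compare $f(x)$ with the constant $f(p)$. In both cases the difference is at most

$$\zeta^\gamma1\{\zeta\ge|\tau(p)|\}\le\delta^\gamma1\{|\tau(p)|\le\delta\}+\delta^{\gamma-2}\zeta^2.$$

So (23) holds with $\beta=\delta^\gamma1\{|\tau|\le\delta\}$, $\lambda=C\delta^{\gamma-2}$ and bounded $\ell_p$. This proves the upper bound on $\omega_2$. Taking $\delta=\epsilon^{1/(\alpha+2)}$ and applying Theorem 2 gives the rate.

For the lower bound, let $|\tau(p)|\le\delta\le c_0/2$. Obtain $x,y$ from $p$ by replacing $\bar Q_1$ with $\bar Q_0\pm\delta$. Then $\Delta^2f(x,y)=\delta^\gamma/2$, and both squared distances are at most $C\delta^2$. For a sufficiently small $c>0$, it follows that

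$$\Omega_{c\delta^{\gamma-2}}(p)\ge\delta^\gamma/4.$$

Decreasing $c$ if necessary, the values $\lambda=c\delta^{\gamma-2}$ cover all $\lambda\ge1/32$. For $\lambda\le1/32$, use the pair with $g=\bar Q_0=\frac12$ and $\bar Q_1\in\{0,1\}$, which gives $\Omega_\lambda\ge\frac18$ everywhere. The infimum in the corollary is at most $2$, so in both ranges $E_P\Omega_\lambda(\theta_P(W))+\lambda\epsilon$ is at least a constant times that infimum. Lemma 1(b) completes the proof. ∎
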